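# NO-GAP OPTIMALITY CONDITIONS OF EVERY ORDER FOR CONTROL PROBLEMS WITH TWO-NORM DISCREPANCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary points at which the second derivative may vanish in critical directions. Under the abstract hypotheses of Casas and Tröltzsch, without their positivity condition, local optimality and growth of any order $r\ge2$ in the weaker norm are reduced to a finite-dimensional question. We then consider problems with pointwise bounds on a scalar control, data that are smooth in the state and the control, and a Hamiltonian with quadratic growth. For every real $r\ge 2$ we obtain a necessary and sufficient condition for growth of order $r$ in an $L^2$-neighborhood. It uses only derivatives at the reference control, requires no assumption on the active set, and applies to elliptic boundary, elliptic distributed and parabolic distributed control. Under strict complementarity we give explicit conditions of order $r<4$. They contain a curvature term of the bounds that is invisible at second order. For distributed elliptic control with a Tikhonov term and a regular switching surface, we derive an explicit no-gap condition of order four.

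**AMS subject classifications.** 49K20, 49K27, 90C48, 35J61, 35K58

**Key words.** Optimal control, semilinear partial differential equation, higher order optimality conditions, growth condition, two-norm discrepancy

## 1. Introduction

Second order conditions decide local optimality only at nondegenerate points. Let $\bar u$ be a stationary point of a functional $J$ on a convex set $\mathcal K$, and let $C_{\bar u}$ be its critical cone. Under hypotheses recalled in §2, Casas and Tröltzsch [8, Theorem 2.3] proved that

$$J''(\bar u)v^2>0\quad\forall v\in C_{\bar u}\setminus\{0\}\tag{1.1}$$

implies, with $r=2$ and some $c,\varepsilon>0$,

$$J(u)\ge J(\bar u)+c\|u-\bar u\|_2^r\quad\text{for all }u\in\mathcal K\text{ with }\|u-\bar u\|_2<\varepsilon.\tag{1.2}$$

The neighborhood is taken in $L^2$, although $J$ may be twice differentiable only in $L^\infty$. We call (1.2) *growth of order $r$*.

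For pointwise bounds, nonnegativity of $J''(\bar u)$ on $C_{\bar u}$ is necessary for optimality. What remains undecided is the case of a nonnegative form that vanishes in a nonzero critical direction. One might hope to settle it by evaluating higher derivatives of $J$ in that direction. Two examples show that this fails.

**Example 1.1.** Let $\gamma>0$, $\Omega=(-\pi,\pi)$ and $\mathcal K=\{u:|u|\le1\}$. Let $y_u$ solve $-y''=u$, $y(\pm\pi)=0$, and put

$$\bar u(x)=\operatorname{sign}(x)\big(1-|\cos x|^{1/\gamma}\big),\qquad J(u)=\tfrac12\|u-\bar u\|_2^2-\tfrac1{32}\|y_u-y_{\bar u}\|_2^2 .$$

The eigenvalues of $J''(\bar u)$ are $1-k^{-4}$, $k\ge1$, and the kernel is spanned by $e=\cos(x/2)$. Hence $J(u)$ is comparable to the squared distance from $u-\bar u$ to $\mathbb Re$. Both $e$ and $-e$ are critical, and all derivatives of $J$ vanish along $e$.

However, $\bar u+te$ violates a bound by an amount of order $|t|$ on a set of measure of order $|t|^\gamma$. So $\operatorname{dist}(\bar u+te,\mathcal K)^2$ is comparable to $|t|^{2+\gamma}$. It follows that (1.2) holds for $r=2+\gamma$, and the projections of $\bar u+te$ onto $\mathcal K$ show that it holds for no smaller $r$. Thus every real order $r>2$ occurs, and it can be produced by the bounds alone.

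**Example 1.2.** For a quadratic function on a finite-dimensional polyhedron, stationarity and nonnegativity of $J''(\bar u)$ on $C_{\bar u}$ imply local optimality [10]. In Example 5.2 we construct a quadratic control problem with a Tikhonov term for which this is false. Adding terms to its cost produces a strict local solution with $J''(\bar u)v^2=0$ and $J'''(\bar u)v^3\ne0$, where both $v$ and $-v$ are critical.

We replace (1.1) by conditions that cover such cases. In the abstract setting of [8], Theorem 2.2 characterizes local optimality and (1.2), for every $r\geq2$, through a function of finitely many variables. It contains [8, Theorem 2.3].

Our main result for control problems is Theorem 3.4. For smooth problems with pointwise bounds and a Hamiltonian with quadratic growth, it gives a necessary and sufficient condition for (1.2), for each $r\ge2$. For each value of a finite-dimensional parameter, the condition is evaluated by solving $\lfloor r/2\rfloor$ strongly convex quadratic problems. Convexity of the Hamiltonian and strict complementarity are not needed.

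Theorem 3.5 gives explicit conditions for $2<r<4$ under strict complementarity. Theorem 5.1 treats $r=4$ for an elliptic problem with a Tikhonov term and regular switching. We also show that an $L^\infty$-local solution is an $L^2$-local solution whenever the minimum of the Hamiltonian is uniformly strict (Theorem 3.2).

Let us place these results among earlier ones. Bayen, Bonnans and Silva [1] characterized quadratic growth without a Legendre condition; see [2] for parabolic equations. Christof and Wachsmuth [9] introduced a curvature functional for general sets, and [21] treats non-uniformly convex integrands. For recent contributions see [13, 20]. These works give second order conditions, and we claim nothing new for $r=2$. The curvature functional of [9] vanishes for pointwise bounds in $L^2$, so it does not detect the effect in Example 1.1.

Growth of other orders is characterized in [11] by stability under linear perturbations, rather than by derivatives at $\bar u$. Conditions relative to a general order functional go back to [17], and higher order conditions for singular arcs are classical [16]. We are not aware of no-gap conditions of order $r>2$ for the problems considered here.

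Several of our tools have precedents. The reduction is a constrained form of the Lyapunov–Schmidt method; compare the splitting lemma [15] and its two-norm version [18]. Splitting a variation into large and small parts is taken from [1, 3], where it leaves a remainder $o(\|u-\bar u\|_2^2)$. At higher orders we need a version without remainder. The use of a strengthened minimum principle to pass from $L^\infty$ to $L^2$ appears in [12], and Theorem 3.2 is an analogue of the theorem of Brezis and Nirenberg [4].

The abstract problem is studied in §2 and problems with pointwise bounds in §3. In §4 we verify the assumptions for semilinear equations, in any space dimension. The conditions of order three and four are computed in §5.

## 2. An abstract problem with two norms

Let the Banach space $U_\infty$ be continuously embedded in the Hilbert space $U_2$. We identify linear and bilinear forms on $U_2$ with vectors and operators. Let $\mathcal K\subset U_\infty$ be convex, and consider

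$$\text{(P)}\qquad\min_{u\in\mathcal K}J(u).$$

We fix a stationary point $\bar u\in\mathcal K$, that is, $J'(\bar u)(u-\bar u)\ge0$ for all $u\in\mathcal K$. The critical cone $C_{\bar u}$ consists of those $v$ in the $U_2$-closure of $\mathbb R_+(\mathcal K-\bar u)$ with $J'(\bar u)v=0$. Unless stated otherwise, local solutions are meant in the sense of $U_2$. The following assumptions come from [8].

**(A1)** $J$ is of class $C^2$ on an open subset of $U_\infty$ containing $\mathcal K$. For $u\in\mathcal K$, the forms $J'(u)$ and $J''(u)$ extend continuously to $U_2$.

**(A2)** There is $\Lambda>0$ such that, whenever $u_k\in\mathcal K$, $u_k\to\bar u$ and $v_k\rightharpoonup v$ in $U_2$,

$$J''(\bar u)v^2\le\liminf_{k\to\infty} J''(u_k)v_k^2,\tag{2.1}$$

$$\Lambda\liminf_{k\to\infty}\|v_k\|_2^2\le\liminf_{k\to\infty} J''(u_k)v_k^2\quad\text{if }v=0.\tag{2.2}$$

A continuity property of $J'$ is also required in [8], but we do not use it. In fact, we work with a condition weaker than (A2).

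**(R)** There are a convex set $\mathcal K'$ with $\bar u\in\mathcal K'\subset\mathcal K$, an operator $M\in\mathcal L(U_2,\mathbb R^m)$ and numbers $\delta,\varepsilon>0$ such that

$$J''(u)v^2+|Mv|^2\ge2\delta\|v\|_2^2\quad\forall u\in\mathcal K',\ \forall v\in\mathcal K'-\mathcal K',\tag{2.3}$$

and for each $u\in\mathcal K$ with $\|u-\bar u\|_2<\varepsilon$ there is $\tilde u\in\mathcal K'$ with

$$\|\tilde u-\bar u\|_2\le\|u-\bar u\|_2,\qquad J(u)\ge J(\tilde u)+\delta\|u-\tilde u\|_2^2.\tag{2.4}$$

**Lemma 2.1.** *(A1) and (A2) imply (R).*

*Proof.* We take $\mathcal K'=\{u\in\mathcal K:\|u-\bar u\|_2<\varepsilon\}$, $\tilde u=u$ and $\delta=\Lambda/4$. Suppose that (2.3) fails for every $M$ and $\varepsilon$. Then we can choose inductively $u_k\in\mathcal K$ and unit vectors $v_k$ with $\|u_k-\bar u\|_2<1/k$ and

$$J''(u_k)v_k^2+k\sum_{j<k}\langle v_j,v_k\rangle^2<\Lambda/2 .$$

Along a subsequence, $v_k\rightharpoonup v$, and $J''(u_k)v_k^2$ is bounded below by (2.1). Hence $\langle v_j,v\rangle=0$ for every $j$, which forces $v=0$. Now (2.2) gives $\Lambda\le\Lambda/2$, a contradiction. ∎

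For $\xi\in\mathbb R^m$ we define

$$J_\xi(u)=J(u)-J(\bar u)+\tfrac12|M(u-\bar u)-\xi|^2,\qquad\Phi(\xi)=\inf_{u\in\mathcal K'}J_\xi(u).$$

We call $g\in U_2$ a *residual* of $u\in\mathcal K'$ if $\langle J_\xi'(u)-g,u'-u\rangle\ge0$ for all $u'\in\mathcal K'$.

**Theorem 2.2.** *Assume (A1) and (R), and let $r\ge2$.*

*(i) $\bar u$ is a local solution of (P) if and only if $\Phi\ge0$ near $0$.*

*(ii) Growth of order $r$ holds if and only if $\Phi(\xi)\ge c|\xi|^r$ near $0$ for some $c>0$.*

*(iii) If $g$ is a residual of $u\in\mathcal K'$, then*

$$0\le J_\xi(u)-\Phi(\xi)\le\frac{\|g\|_2^2}{4\delta}.\tag{2.5}$$

*Proof.* Taylor's formula and (2.3) give

$$J_\xi(u')\ge J_\xi(u)+\langle J_\xi'(u),u'-u\rangle+\delta\|u'-u\|_2^2\quad\forall u,u'\in\mathcal K'.$$

This proves (iii). With $\xi=0$ and stationarity of $\bar u$, it also gives

$$J(u)-J(\bar u)+\tfrac12|M(u-\bar u)|^2\ge\delta\|u-\bar u\|_2^2\quad\forall u\in\mathcal K'.\tag{2.6}$$

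In the definition of $\Phi$ it suffices to consider $u$ with $J_\xi(u)\le J_\xi(\bar u)=\frac12|\xi|^2$. By (2.6), these satisfy

$$\|u-\bar u\|_2\le\delta^{-1}\|M\|\,|\xi|.\tag{2.7}$$

So $\Phi\ge0$ near $0$ if $\bar u$ is a local solution. If (1.2) holds and $\xi$ is small, such $u$ satisfy

$$J_\xi(u)\ge c\|u-\bar u\|_2^r+\tfrac12|M(u-\bar u)-\xi|^2.$$

One of $|M(u-\bar u)|$ and $|M(u-\bar u)-\xi|$ is at least $|\xi|/2$. Therefore $\Phi(\xi)\ge c'|\xi|^r$.

Conversely, let $u\in\mathcal K$ be close to $\bar u$. Take $\tilde u$ from (2.4) and put $\xi=M(\tilde u-\bar u)$. Then

$$\Delta:=J(\tilde u)-J(\bar u)=J_\xi(\tilde u)\ge\Phi(\xi),$$

which completes the proof of (i). By (2.6), either $\Delta\ge\frac\delta2\|\tilde u-\bar u\|_2^2$ or $|\xi|^2\ge\delta\|\tilde u-\bar u\|_2^2$. If $\Phi(\xi)\ge c|\xi|^r$, both cases yield $\Delta\ge c'\|\tilde u-\bar u\|_2^r$. Together with (2.4), this gives (1.2). ∎

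The theorem of Casas and Tröltzsch is the nondegenerate case.

**Corollary 2.3** ([8, Theorem 2.3]). *(A1), (A2) and (1.1) imply growth of order $2$.*

*Proof.* Otherwise there are $\xi_k$ with $0<t_k=|\xi_k|\to0$ and $u_k\in\mathcal K'$ with $J_{\xi_k}(u_k)\le t_k^2/k$. By (2.7) we may assume that $v_k=(u_k-\bar u)/t_k\rightharpoonup v$ and $\xi_k/t_k\to\zeta$, where $|\zeta|=1$. For some $\hat u_k\in[\bar u,u_k]$,

$$t_k^{-1}J'(\bar u)v_k+\tfrac12J''(\hat u_k)v_k^2+\tfrac12|Mv_k-\xi_k/t_k|^2\le1/k .$$

The first term is nonnegative. Using (2.1), we obtain $v\in C_{\bar u}$ and $J''(\bar u)v^2+|Mv-\zeta|^2\le0$. By (1.1), $v=0$ and $\zeta=0$, a contradiction. ∎

Estimate (2.5) is what makes the theorem usable. It determines $\Phi$ from any trial control with a small residual, and the error is quadratic in that residual.

## 3. Problems with pointwise bounds

Let $X$ be a finite measure space, $U_2=L^2(X)$, $U_\infty=L^\infty(X)$ and

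$$\mathcal K=\{u\in L^\infty(X):\alpha\le u\le\beta\text{ a.e.}\},\qquad-\infty<\alpha<\beta<\infty .$$

We fix $\bar u\in\mathcal K$ and write $\bar d=J'(\bar u)$ and $Q=J''(\bar u)$. The measure of a set $E$ is denoted by $|E|$. The assumptions are as follows.

**(H1)** $J:L^\infty(X)\to\mathbb R$ is differentiable, and $J'$ is a $C^\infty$ map from $L^\infty(X)$ to $L^\infty(X)$.

**(H2)** For $u\in\mathcal K$ there is a Carathéodory function $H_u(x,s)$, the Hamiltonian, such that $J'(u)(x)=\partial_sH_u(x,u(x))$. It is of class $C^3$ in $s\in[\alpha,\beta]$, with bounded derivatives. With $\bar H=H_{\bar u}$, we have $\partial_sH_u\to\partial_s\bar H$ in $L^\infty(X\times[\alpha,\beta])$ as $u\in\mathcal K$ tends to $\bar u$ in $L^2(X)$.

**(H3)** $Qv=av+Tv$, where $a(x)=\partial_s^2\bar H(x,\bar u(x))$. The operator $T$ is compact in $L^2(X)$ and bounded from $L^p(X)$ to $L^\infty(X)$ for some $p\in[2,\infty)$.

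**(H4)** There is $\Lambda>0$ such that, for a.a. $x$ and all $s\in[\alpha,\beta]$,

$$\bar H(x,s)-\bar H(x,\bar u(x))\ge\tfrac\Lambda2|s-\bar u(x)|^2 .$$

Conditions (H1)–(H3) are structural and are verified in §4. Condition (H4) is the quadratic growth of the Hamiltonian used in [1]. It implies $\bar d(x)(s-\bar u(x))\ge0$, so $\bar u$ is stationary. Conversely, (H4) follows from stationarity and the Legendre–Clebsch condition $\partial_s^2\bar H\ge\Lambda$ assumed in [8].

A symmetric operator that is bounded in $L^\infty$ is bounded in $L^1$ by duality, and hence in $L^2$ by interpolation. Thus (H1) implies (A1), together with

$$\|J''(u)-Q\|_{\mathcal L(L^2)}\le C\|u-\bar u\|_\infty\quad\text{for small }\|u-\bar u\|_\infty,\tag{3.1}$$

$$\|J^{(j)}(\bar u)(v_1,\dots,v_{j-1},\cdot)\|_2\le C_j\|v_1\|_\infty\cdots\|v_{j-2}\|_\infty\|v_{j-1}\|_2.\tag{3.2}$$

In the same way, the symmetric operator $T$ satisfies

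$$T\in\mathcal L(L^s,L^{\tilde s})\quad\text{for }1\le s\le p,\quad 1/\tilde s=1/s-1/p.\tag{3.3}$$

We first remove large variations, with no remainder term.

**Lemma 3.1.** *Assume (H1) and (H2). For each $c>0$ there is $\varepsilon>0$ with the following property. Let $u\in\mathcal K$ satisfy $\|u-\bar u\|_2<\varepsilon$, and let $\bar H(x,u)-\bar H(x,\bar u)\ge c|u-\bar u|$ on a measurable set $E$. Put $\tilde u=\bar u$ on $E$ and $\tilde u=u$ elsewhere. Then*

$$J(u)\ge J(\tilde u)+\frac c2\|u-\tilde u\|_1\ge J(\tilde u)+\frac c{2(\beta-\alpha)}\|u-\tilde u\|_2^2 .$$

*Proof.* The controls $u_\theta=\tilde u+\theta(u-\tilde u)$, $0\le\theta\le1$, satisfy $\|u_\theta-\bar u\|_2<\varepsilon$. For small $\varepsilon$, (H2) gives $|\partial_sH_{u_\theta}-\partial_s\bar H|\le c/2$. Hence

$$J(u)-J(\tilde u)=\int_0^1\!\!\int_E\partial_sH_{u_\theta}(x,u_\theta)(u-\bar u)\,dx\,d\theta\ge\int_E\Big[\bar H(x,u)-\bar H(x,\bar u)-\frac c2|u-\bar u|\Big]dx.\qquad∎$$

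**Theorem 3.2.** *Assume (H1) and (H2). Suppose that for each $\eta>0$ there is $c_\eta>0$ such that, for a.a. $x$,*

$$\bar H(x,s)-\bar H(x,\bar u(x))\ge c_\eta\quad\text{if }s\in[\alpha,\beta]\text{ and }|s-\bar u(x)|\ge\eta .$$

*This holds in particular under (H4). If $\bar u$ is a local, or strict local, solution in the sense of $L^\infty$, then it is one in the sense of $L^2$. If the inequality in (1.2) holds in an $L^\infty$-neighborhood for some $r\ge2$, then growth of order $r$ holds.*

*Proof.* Let $\eta$ be smaller than the radius of the $L^\infty$-neighborhood. Apply Lemma 3.1 with $E=\{|u-\bar u|>\eta\}$ and $c=c_\eta/(\beta-\alpha)$. Since $\|\tilde u-\bar u\|_\infty\le\eta$, the hypothesis applies to $\tilde u$, and all assertions follow. ∎

Set $X_\tau=\{|\bar d|\le\tau\}$ for $\tau\ge0$. Functions on subsets of $X$ are extended by zero. We call an operator $Mv=(\int_Xe_jv\,dx)_{j=1}^m$ with $e_j\in L^\infty(X)$ *admissible* if

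$$Qv^2+|Mv|^2>0\quad\forall v\in L^2(X_0)\setminus\{0\}.$$

**Lemma 3.3.** *Assume (H1)–(H4).*

*(i) $a\ge\Lambda/2$ on $X_\tau$ for small $\tau>0$.*

*(ii) The form $Q$ on $L^2(X_0)$ has finitely many nonpositive eigenvalues, counted with multiplicity, and their eigenfunctions are bounded. There is an admissible $M$ for which $m$ is the number of these eigenvalues.*

*(iii) If $M$ is admissible and $\tau,\eta>0$ are small, then $Q+M^*M$ is coercive on $L^2(X_\tau)$, and (R) holds with*

$$\mathcal K'=\{u\in\mathcal K:\|u-\bar u\|_\infty\le\eta,\ u=\bar u\text{ outside }X_\tau\}.$$

*Proof.* (i) For $0<\kappa\le(\beta-\alpha)/2$, choose $s\in[\alpha,\beta]$ with $|s-\bar u(x)|=\kappa$. On $X_\tau$, (H4) gives

$$\tfrac\Lambda2\kappa^2\le\tau\kappa+\tfrac a2\kappa^2+C\kappa^3.$$

Choose first $\kappa$ and then $\tau$ small.

(ii) On $L^2(X_0)$, the operator $Q$ is a compact perturbation of multiplication by $a\ge\Lambda/2$. So its nonpositive spectrum consists of finitely many eigenvalues of finite multiplicity. An eigenfunction $e$ with eigenvalue $\lambda\le0$ satisfies $(a-\lambda)e=-Te$ on $X_0$. Repeated use of (3.3) shows that $e$ is bounded. Take the $e_j$ to be large multiples of orthonormal eigenfunctions.

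(iii) If coercivity failed for all $\tau$, there would be unit vectors $v_k\in L^2(X_{1/k})$ with $Qv_k^2+|Mv_k|^2\le1/k$ and, along a subsequence, $v_k\rightharpoonup v\in L^2(X_0)$. Weak lower semicontinuity and admissibility give $v=0$. By compactness of $T$ we then have $\limsup\int av_k^2\le0$, contrary to (i). Thus coercivity holds, and (2.3) follows from (3.1) for small $\eta$.

Outside $X_\tau$, the difference $\bar H(x,s)-\bar H(x,\bar u)$ is bounded below both by $\tau|s-\bar u|-C|s-\bar u|^2$ and by $\frac\Lambda2|s-\bar u|^2$. A convex combination of these bounds gives the lower bound $c|s-\bar u|$ with some $c>0$. By (H4), a bound of this form also holds where $|s-\bar u|>\eta$. Lemma 3.1 with $E=\{|\bar d|>\tau\}\cup\{|u-\bar u|>\eta\}$ gives (2.4), after decreasing $\delta$. ∎

We now state the conditions of arbitrary order. Fix $M$ and $\mathcal K'$ as in Lemma 3.3. For an integer $\ell\ge2$, put

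$$\Pi_\ell(h)=\sum_{j=1}^\ell\frac{J^{(j)}(\bar u)h^j}{j!},\qquad n_\ell(h)=\sum_{j=3}^\ell\frac{J^{(j)}(\bar u)(h^{j-1},\cdot)}{(j-1)!}\in L^\infty(X).$$

Given $\xi\in\mathbb R^m$, let $h_0=0$, and let $h_{i+1}$ be the unique solution of the strongly convex problem

$$\min_{h\in\mathcal K'-\bar u}\ \langle\bar d+n_\ell(h_i),h\rangle+\tfrac12Qh^2+\tfrac12|Mh-\xi|^2.\tag{3.4}$$

These are SQP steps with a frozen Hessian. Finally, define

$$\Phi_\ell(\xi)=\Pi_\ell(h_k)+\tfrac12|Mh_k-\xi|^2,\qquad k=\lfloor\ell/2\rfloor .$$

**Theorem 3.4.** *Assume (H1)–(H4), and let $\ell\ge2$.*

*(i) If $\bar u$ is a local solution in the sense of $L^\infty$, then $\Phi_\ell(\xi)\ge-C|\xi|^{\ell+1}$ near $0$.*

*(ii) Let $\ell\le r<\ell+1$. Growth of order $r$ holds if and only if, for some $c>0$,*

$$\Phi_\ell(\xi)\ge c|\xi|^r\quad\text{for all small }\xi\in\mathbb R^m .$$

*Proof.* By Theorems 2.2 and 3.2, it suffices to prove that

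$$\Phi(\xi)=\Phi_\ell(\xi)+O(|\xi|^{\ell+1}).$$

By coercivity, the solution of (3.4) is Lipschitz in $L^2$ with respect to $(n_\ell(h_i),\xi)$. It vanishes when both arguments vanish. Hence

$$\|h_{i+1}\|_2\le C\big(|\xi|+\|n_\ell(h_i)\|_2\big),\qquad\|h_{i+1}-h_i\|_2\le C\|n_\ell(h_i)-n_\ell(h_{i-1})\|_2,\tag{3.5}$$

the second estimate for $i\ge1$.

The constraints in (3.4) are pointwise, so its variational inequality holds pointwise. Testing it with $0$ gives, for $h=h_{i+1}$,

$$\big[\bar d+ah+Th+n_\ell(h_i)+M^*(Mh-\xi)\big]h\le0\quad\text{a.e.}$$

Here $\bar dh\ge0$, and $a\ge\Lambda/2$ wherever $h\ne0$. Moreover, interpolation and Young's inequality give

$$\|Th\|_\infty\le C\|h\|_p\le\tfrac\Lambda4\|h\|_\infty+C'\|h\|_2 .$$

With (3.5) we obtain $\|h_{i+1}\|_\infty\le C(|\xi|+\|n_\ell(h_i)\|_\infty)$. Since $n_\ell$ is at least quadratic, induction gives $\|h_i\|_\infty=O(|\xi|)$ for $i\le k$.

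By (3.2), it follows that

$$\|n_\ell(h_i)-n_\ell(h_{i-1})\|_2\le C|\xi|\,\|h_i-h_{i-1}\|_2 .$$

Starting from $\|h_1-h_0\|_2=O(|\xi|)$ and using (3.5), we find that the left side is $O(|\xi|^{i+1})$.

Put $u=\bar u+h_k$. Taylor's formula in $L^\infty$ yields

$$J_\xi(u)=\Phi_\ell(\xi)+O(|\xi|^{\ell+1}),\qquad J_\xi'(u)=\bar d+Qh_k+n_\ell(h_k)+M^*(Mh_k-\xi)+O(|\xi|^\ell).$$

Comparing with the variational inequality for $h_k$, we see that $u$ has the residual

$$g=n_\ell(h_k)-n_\ell(h_{k-1})+O(|\xi|^\ell).$$

Since $2k+2\ge\ell+1$, we have $\|g\|_2^2=O(|\xi|^{\ell+1})$. Estimate (2.5) completes the proof. ∎

For $r<4$ one can avoid the problems (3.4) and identify the contribution of the bounds. Put $I=\{\alpha<\bar u<\beta\}$ and $A=X\setminus I$. Assume strict complementarity and the second order necessary condition:

$$\bar d\ne0\ \text{ a.e. in }A,\qquad Qv^2\ge0\quad\forall v\in C_{\bar u}=L^2(I).\tag{3.6}$$

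Then $X_0=I$ up to a null set. The null space

$$N=\{v\in L^2(I):Qv^2=0\}$$

is a finite-dimensional subspace of $L^\infty(X)$, and $Qv=0$ on $I$ for $v\in N$. Any $M$ with bounded $e_j$ that maps $N$ bijectively onto $\mathbb R^m$ is admissible. We fix such an $M$.

Write $\sigma=\operatorname{sign}\bar d$ and $s_-=\max(-s,0)$. For small $v\in N$, define

$$\Gamma_+(v)=\frac12\int_Ia\operatorname{dist}(\bar u+v,[\alpha,\beta])^2dx,\qquad\Gamma_-(v)=\frac12\int_A\frac{(|\bar d|+\sigma Qv)_-^2}{a}\,dx,$$

$$\Psi(v)=\Gamma_+(v)-\Gamma_-(v)+\tfrac16J'''(\bar u)v^3 .$$

The second integrand is taken to be zero where its numerator vanishes; elsewhere $a\ge\Lambda/2$. The term $\Gamma_+$ is the cost of cutting $\bar u+v$ off at the bounds. The term $\Gamma_-$ is the gain from releasing the control where its multiplier changes sign.

**Theorem 3.5.** *Assume (H1)–(H4) and (3.6), with $N\ne\{0\}$. Then, as $v\to0$ in $N$,*

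$$\Phi(Mv)=\Psi(v)+o\big(\Gamma_+(v)+\Gamma_-(v)\big)+O(\|v\|_2^4).\tag{3.7}$$

*Consequently, for $2<r<4$, the quantity*

$$\liminf_{0\ne v\to0,\ v\in N}\ \frac{\Psi(v)}{\Gamma_+(v)+\Gamma_-(v)+\|v\|_2^r}$$

*is nonnegative if $\bar u$ is a local solution, and its positivity implies growth of order $r$. If, in addition,*

$$|\{0<\operatorname{dist}(\bar u,\{\alpha,\beta\})\le t\}|+|\{0<|\bar d|\le t\}|=O(t^{r-2}),\tag{3.8}$$

*then growth of order $r$ holds if and only if $\Psi(v)\ge c\|v\|_2^r$ for some $c>0$ and all small $v\in N$.*

*Proof.* Let $t=\|v\|_2$ and $\xi=Mv$. Let $P$ be the projection onto $[\alpha,\beta]$, and define

$$\rho=P(\bar u+v)-(\bar u+v)\ \text{ on }I,\qquad\rho=\frac\sigma a\big(|\bar d|+\sigma Qv\big)_-\ \text{ on }A .$$

We have $\|\rho\|_\infty\le Ct$ and $\int a\rho^2=2(\Gamma_++\Gamma_-)$. The set $E=\{\rho\ne0\}$ lies in the union of the two sets in (3.8), with $Ct$ in place of $t$. Hence $|E|\to0$, whether or not (3.8) holds. By (3.3) and Hölder's inequality,

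$$\|T\rho\|_2+|M\rho|+\|\rho\|_1\le C|E|^{1/p}\|\rho\|_2.\tag{3.9}$$

For small $t$, the control $u=\bar u+v+\rho$ belongs to $\mathcal K'$. The function $d=\bar d+Qv+a\rho$ satisfies $d\,(u'-u)\ge0$ a.e. for all $u'\in\mathcal K$. Indeed, on $I$ we have $d=a\rho$, where $\rho>0$ implies $u=\alpha$ and $\rho<0$ implies $u=\beta$. On $A$, $\sigma d$ is the positive part of $|\bar d|+\sigma Qv$, so $u=\bar u$ wherever $d\ne0$. Therefore $u$ has the residual

$$g=J_\xi'(u)-d=T\rho+M^*M\rho+O(t^2).$$

By (2.5) and (3.9),

$$J_\xi(u)-\Phi(\xi)=o(\|\rho\|_2^2)+O(t^4).$$

Since $\langle\bar d,v\rangle=Qv^2=0$, Taylor's formula gives

$$J_\xi(u)=\int_X\Big[(\bar d+Qv)\rho+\frac a2\rho^2\Big]dx+\tfrac12\langle T\rho,\rho\rangle+\tfrac12|M\rho|^2+\tfrac16J'''(\bar u)(v+\rho)^3+O(t^4).$$

The integrand equals $a\rho^2/2$ on $I$ and $-a\rho^2/2$ on $A$. So the integral is $\Gamma_+-\Gamma_-$. By (3.9), the next two terms are $o(\|\rho\|_2^2)$. Finally,

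$$|J'''(\bar u)(v+\rho)^3-J'''(\bar u)v^3|\le Ct^2\|\rho\|_1\le C(t^4+\|\rho\|_1^2).$$

This proves (3.7). Under (3.8) we have $\Gamma_++\Gamma_-\le Ct^2|E|=O(t^r)$. The remaining assertions follow from Theorem 2.2. ∎

**Remark 3.6.** Assumption (H4) excludes the usual bang-bang situation. Also, a local solution that has no growth of finite order is covered by Theorems 2.2(i) and 3.2, but is not detected by the sufficient conditions of Theorem 3.4.

## 4. Application I. Boundary and distributed control of semilinear equations

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain with boundary $\Gamma$. We consider three state equations, each with a control region $X$ and a region $Y\supset X$ on which the cost is integrated.

(a) *Distributed elliptic control.* Here $X=Y=\Omega$ and

$$-\Delta y+f(x,y,u)=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma .$$

(b) *Neumann control.* Here $X=\Gamma$ and $Y=\Omega\cup\Gamma$, with the sum of the volume and surface measures, and

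$$-\Delta y+f(x,y)=0\ \text{ in }\Omega,\qquad\partial_\nu y+f(x,y,u)=0\ \text{ on }\Gamma .$$

(c) *Distributed parabolic control.* Here $X=Y=\Omega\times(0,1)$, $x$ denotes a point of this cylinder, and

$$\partial_ty-\Delta y+f(x,y,u)=0,$$

with zero lateral data and an initial value in $L^\infty(\Omega)$.

The cost is $J(u)=\int_YL(x,y_u,u)\,dx$, where $f$ and $L$ do not depend on $u$ outside $X$. We assume that $f$ and $L$ are measurable in $x$ and of class $C^\infty$ in $(y,u)$. They and each of their $(y,u)$-derivatives are bounded for $x\in Y$ and $(y,u)$ in bounded sets. We also assume $f_y\ge0$ and, in case (b), $f_y\ge c_0>0$ in $\Omega$.

We include one further problem.

(d) *Dirichlet control*, as in [8, §4]. Here $\Gamma$ is of class $C^{1,1}$, $X=\Gamma$, and

$$-\Delta y+f(y)=0,\quad y|_\Gamma=u,\qquad J(u)=\tfrac12\|y_u-y_d\|_{L^2(\Omega)}^2+\tfrac\Lambda2\|u\|_{L^2(\Gamma)}^2,$$

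with $f\in C^\infty(\mathbb R)$, $f'\ge0$, $y_d\in L^\infty(\Omega)$ and $\Lambda>0$.

**Proposition 4.1.** *Problems (a)–(d) satisfy (H1)–(H3) at every $\bar u\in\mathcal K$, with $p=n+2$.*

*Proof.* For (a)–(c) we use the following standard facts [5, 6, 19]. Each bounded control has a unique bounded state, and the states are uniformly bounded for $u\in\mathcal K$. Let $c\in L^\infty(Y)$ satisfy the sign conditions imposed on $f_y$. Let $G_c$ be the solution operator of the linear equation with zero order coefficient $c$, right side on $Y$, and zero Dirichlet and initial data where these are prescribed. Then $G_c$ and $G_c^*$ are compact in $L^2(Y)$. They map $L^p(Y)$ to $L^\infty(Y)$, uniformly for bounded sets of such $c$.

The implicit function theorem in $L^\infty(Y)$ shows that the state and the adjoint state

$$\varphi_u=G^*_{f_y(\cdot,y_u,u)}L_y(\cdot,y_u,u)$$

depend smoothly on $u\in L^\infty(X)$. We have $J'(u)=\partial_sH_u(\cdot,u)$ with

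$$H_u(x,s)=L(x,y_u(x),s)-\varphi_u(x)f(x,y_u(x),s).$$

This gives (H1). Subtracting the equations for $u\in\mathcal K$ and $\bar u$, and using the mean value theorem, we get

$$\|y_u-\bar y\|_\infty+\|\varphi_u-\bar\varphi\|_\infty\le C\|u-\bar u\|_p .$$

Since $\mathcal K$ is bounded in $L^\infty$, (H2) follows.

Let $\mathcal H=L-\bar\varphi f$ and $G=G_{f_y}$, with all derivatives evaluated at $(x,\bar y,\bar u)$. Differentiating $J'$ gives $Qv=av+Tv$, where

$$Tv=\mathcal H_{uy}z-f_u\,G^*(\mathcal H_{yy}z+\mathcal H_{yu}v),\qquad z=-G(f_uv).$$

This proves (H3).

For (d), see [7] and [8, §4]. We have $H_u(x,s)=\frac\Lambda2s^2-s\,\partial_\nu\varphi_u(x)$, where

$$-\Delta\varphi_u+f'(y_u)\varphi_u=y_u-y_d,\qquad\varphi_u|_\Gamma=0 .$$

The map $u\mapsto y_u$ is smooth from $L^\infty(\Gamma)$ to $L^\infty(\Omega)$. On $\mathcal K$ it is Lipschitz from $L^2(\Gamma)$ to $L^2(\Omega)$. The $W^{2,p}$ estimate for $\varphi_u$ and the embedding $W^{2,p}(\Omega)\subset C^1(\bar\Omega)$ give (H1) and (H2).

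The linearized state map $v\mapsto z$ is bounded from $L^s(\Gamma)$ to $L^s(\Omega)$ for $s=2$ and $s=\infty$, hence for $s=p$. Moreover, $Tv=-\partial_\nu\psi$, where

$$-\Delta\psi+f'(\bar y)\psi=(1-\bar\varphi f''(\bar y))z,\qquad\psi|_\Gamma=0 .$$

The $H^2$ and $W^{2,p}$ estimates for $\psi$ give (H3). ∎

**Corollary 4.2.** *For problems (a)–(d), Theorems 3.2 and 3.4 apply at every $\bar u$ satisfying (H4). Theorem 3.5 applies if, in addition, (3.6) holds and $N\neq\{0\}$. In particular, every $L^\infty$-local solution that satisfies $\partial_s^2\bar H\ge\Lambda>0$ on $X\times[\alpha,\beta]$ is an $L^2$-local solution, whether or not (1.1) holds.*

## 5. Application II. Explicit conditions of order three and four

We specialize case (a). Let $\Gamma$ be of class $C^{1,1}$, and let

$$-\Delta y+f(x,y)=u,\quad y|_\Gamma=0,\qquad J(u)=F(u)+\tfrac12\|u\|_2^2,\quad F(u)=\int_\Omega L(x,y_u)\,dx .$$

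Any positive Tikhonov parameter can be normalized in this way.

Let $\bar u$ be stationary and put $\bar w=-F'(\bar u)=-\bar\varphi$. Then $\bar u=P(\bar w)$, $\bar d=\bar u-\bar w$ and $a=1$, and (H4) holds. We make the following assumption.

**(S)** The set $\Sigma=\{x\in\bar\Omega:\bar w(x)\in\{\alpha,\beta\}\}$ is contained in $\Omega$, $\bar w$ is of class $C^2$ near $\Sigma$, and $\nabla\bar w\ne0$ on $\Sigma$.

We also assume $Q\ge0$ on $L^2(I)$, so that (3.6) holds. We choose $M$ as in Theorem 3.5, with $e_j\in C_c(I)$; this is possible by density.

Let $G=(-\Delta+f_y(\cdot,\bar y))^{-1}$, with zero boundary values, and let $p=n+2$. Then

$$T=F''(\bar u)=G(L_{yy}-\bar\varphi f_{yy})G .$$

The operator $G$ maps $L^p$ to $W^{2,p}\subset C^1(\bar\Omega)$, and it maps $W^{-1,p}$ compactly to $C(\bar\Omega)$ [14, Chapters 8 and 9]. The increment $y=y_{\bar u+h}-\bar y$ solves

$$y+G\big[f(\cdot,\bar y+y)-f(\cdot,\bar y)-f_y(\cdot,\bar y)y\big]=Gh .$$

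By the implicit function theorem, $F(\bar u+h)\in\mathbb R$ and $F'(\bar u+h)\in C^1(\bar\Omega)$ are therefore smooth functions of $Gh\in C(\bar\Omega)$ near $0$.

Define the vector field $V=\nabla\bar w/|\nabla\bar w|^2$ near $\Sigma$, and the signed surface measure

$$d\mathfrak m=\frac{dS}{|\nabla\bar w|}\ \text{ on }\{\bar w=\beta\},\qquad d\mathfrak m=-\frac{dS}{|\nabla\bar w|}\ \text{ on }\{\bar w=\alpha\}.$$

For $v\in N$, put $w_1=-Tv$ and $b=F'''(\bar u)(v,v,\cdot)$. Both belong to $C^1(\bar\Omega)$, and $v=\chi_Iw_1$. The cubic form is

$$\Theta_3(v)=F'''(\bar u)v^3+\int_\Sigma w_1^3\,d\mathfrak m .$$

Suppose that $\Theta_3=0$ on $N$. We then define $w_2\in C^1(\bar\Omega)$ and a measure $\mu$ by the linear problem

$$w_2+T\mu+b=0,\qquad\mu=\chi_Iw_2\,dx-w_1^2\,\mathfrak m,\qquad M(\chi_Iw_2)=0.\tag{5.1}$$

This problem has a unique solution. Indeed, on $I$ its first equation reads

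$$Q(\chi_Iw_2)=T(w_1^2\mathfrak m)-b .$$

By symmetry of $T$, the product of the right side with $v'\in N$ equals $-\Theta_3(v,v,v')$, which vanishes by polarization. The Fredholm alternative gives a solution, unique up to $N$, and the last condition in (5.1) fixes it. It is bounded by (3.3), and the first equation extends it to a function in $C^1(\bar\Omega)$.

The function $w_2$ depends quadratically on $v$. We obtain the quartic form

$$\Theta_4(v)=F^{(4)}(\bar u)v^4+3\int_{\Omega}b\,d\mu+\int_\Sigma\big[3w_1^2w_2-\operatorname{div}(w_1^4V)\big]\,d\mathfrak m .$$

**Theorem 5.1.** *Let $\bar u$ be stationary, and assume (S) and $Q\ge0$ on $L^2(I)$.*

*(i) If $\bar u$ is a local solution in the sense of $L^\infty$, then $\Theta_3=0$ and $\Theta_4\ge0$ on $N$.*

*(ii) Growth of order $4$ holds if and only if $\Theta_3=0$ on $N$ and $\Theta_4>0$ on $N\setminus\{0\}$.*

*Proof.* If $N=\{0\}$, Theorem 2.2 applies with $m=0$. Otherwise let $v\in N$, $\|v\|_2=1$ and $t>0$. All remainders below are uniform in $v$, because $w_1$, $b$ and, when defined, $w_2$ range over compact subsets of $C^1(\bar\Omega)$.

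*Step 1: integrals near $\Sigma$.* Put $\rho_t=P(\bar w+tw_1)-\bar u-tv$. This function is $O(t)$ and is supported in a layer of width $O(t)$ around $\Sigma$.

Near $\{\bar w=\beta\}$, use the flow of $V$ as coordinates, with $s=\bar w-\beta$. Then $dx=j\,ds\,dS$, where $j=1/|\nabla\bar w|$ at $s=0$ and $\partial_sj=j\operatorname{div}V$. On each flow line, $s+tw_1$ has a unique zero $s_t=O(t)$. The contributions of this line to $\Gamma_+(tv)-\Gamma_-(tv)$ and to $\int\rho_tg\,dx$ are the oriented integrals

$$\frac12\int_{s_t}^0(s+tw_1)^2j\,ds\qquad\text{and}\qquad-\int_{s_t}^0(s+tw_1)\,g\,j\,ds .$$

Write $w_1=q_0+q_1s+o(s)$ and $j=j_0+j_1s+o(s)$. The first integral equals

$$\frac{t^3j_0q_0^3}{6(1+tq_1)}-\frac{t^4j_1q_0^4}{24}+o(t^4)=\frac{t^3}6j_0q_0^3-\frac{t^4}{24}\partial_s(jw_1^4)\big|_{s=0}+o(t^4).$$

For continuous $g$, the second equals $-\frac12t^2j_0q_0^2g|_{s=0}+o(t^2)$. Near $\{\bar w=\alpha\}$ the same formulas hold with opposite signs. Hence

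$$\Gamma_+(tv)-\Gamma_-(tv)=\frac{t^3}6\int_\Sigma w_1^3\,d\mathfrak m-\frac{t^4}{24}\int_\Sigma\operatorname{div}(w_1^4V)\,d\mathfrak m+o(t^4),\tag{5.2}$$

and $t^{-2}\rho_t\to-\frac12w_1^2\mathfrak m$ weakly* in the sense of measures.

The one-dimensional Sobolev inequality on the flow lines also gives $|\int\rho_tg\,dx|\le Ct^2\|g\|_{W^{1,1}}$. So $t^{-2}\rho_t$ is bounded in $W^{-1,p}$, and its images under $G$ converge uniformly.

*Step 2: the cubic term.* Since $\Gamma_\pm(tv)=O(t^3)$, (3.7) and (5.2) give

$$\Phi(tMv)=\frac{t^3}6\Theta_3(v)+o(t^3).$$

The form $\Theta_3$ is odd. By Theorems 2.2 and 3.2, local optimality forces $\Theta_3=0$ on $N$. We assume this from now on.

*Step 3: a trial control.* Let $\xi=tMv$ and

$$w_t=\bar w+tw_1+\tfrac{t^2}2w_2,\qquad u_t=P(w_t),\qquad h_t=u_t-\bar u=tv+k_t .$$

For small $t$ we have $u_t\in\mathcal K'$. The difference $k_t-\rho_t-\frac{t^2}2\chi_Iw_2$ is $O(t^2)$ and is supported in a layer of width $O(t)$. By Step 1,

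$$t^{-2}k_t\to\tfrac12\mu\ \text{ weakly*},\qquad t^{-2}Gk_t\to\tfrac12G\mu\ \text{ uniformly}.\tag{5.3}$$

The supports of the $e_j$ do not meet the layer, so $Mh_t=\xi$. Expanding $F'$ as a function of $Gh_t$ and using (5.1), we find

$$F'(u_t)=-\bar w+tTv+\tfrac{t^2}2(T\mu+b)+o(t^2)=-w_t+o(t^2).$$

Thus $J_\xi'(u_t)=u_t-w_t+o(t^2)$. Since $u_t$ is the projection of $w_t$, it has a residual of size $o(t^2)$. By (2.5),

$$\Phi(tMv)=J(u_t)-J(\bar u)+o(t^4).$$

*Step 4: its cost.* From $Tv=-w_1$ and $v=\chi_Iw_1$ we get

$$\tfrac12\langle Th_t,h_t\rangle=-t\langle w_1,h_t\rangle+\tfrac{t^2}2\|v\|_2^2+\tfrac12\langle Tk_t,k_t\rangle .$$

Taylor's formula and (5.3) now yield

$$\begin{aligned}J(u_t)-J(\bar u)={}&\int_\Omega\Big[(\bar d-tw_1)h_t+\tfrac12h_t^2+\tfrac{t^2}2v^2\Big]dx+\frac{t^3}6F'''(\bar u)v^3\\&+t^4\Big[\frac18\int T\mu\,d\mu+\frac14\int b\,d\mu+\frac1{24}F^{(4)}(\bar u)v^4\Big]+o(t^4).\end{aligned}$$

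Up to terms independent of $u_t$, the first integrand is $\frac12(u_t-\bar w-tw_1)^2$. If $u_t$ is replaced by $P(\bar w+tw_1)$, the first integral becomes $\Gamma_+(tv)-\Gamma_-(tv)$. Returning to $u_t$ increases the integrand by $\frac{t^4}8\chi_Iw_2^2$ outside the layer, and by $O(t^4)$ inside it. The first integral is therefore

$$\Gamma_+(tv)-\Gamma_-(tv)+\frac{t^4}8\int_Iw_2^2\,dx+O(t^5).$$

Integrating the first equation of (5.1) against $\mu$ gives

$$\int_Iw_2^2\,dx+\int T\mu\,d\mu=\int_\Sigma w_1^2w_2\,d\mathfrak m-\int b\,d\mu .$$

Combining these identities with (5.2) and $\Theta_3(v)=0$, we arrive at

$$\Phi(tMv)=\frac{t^4}{24}\Theta_4(v)+o(t^4).$$

The unit sphere of $N$ is compact, so both assertions follow from Theorems 2.2 and 3.2. ∎

We finish with the construction announced in Example 1.2.

**Example 5.2.** Let $\Omega$ be the unit ball, $f=0$ and $[\alpha,\beta]=[-1,\frac12]$. Put $\bar w=1-|x|^2$, $\bar u=P(\bar w)$ and $\bar y=G\bar u$, and take

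$$L(x,y)=-2ny-\tfrac\kappa2(y-\bar y(x))^2+c_3(y-\bar y(x))^3+c_4(y-\bar y(x))^4 .$$

The adjoint state at $\bar u$ is $-\bar w$. Hence $\bar u$ is stationary, and (S) holds with $\Sigma=\{|x|^2=\frac12\}$ and a positive measure $\mathfrak m$.

Let $1/\kappa$ be the largest eigenvalue of $\chi_IG^2$ on $L^2(I)$. This operator is compact and symmetric and has a positive integral kernel. So the eigenvalue is simple and has a positive eigenfunction $v$. Thus $Q\ge0$ on $C_{\bar u}$ and $N=\mathbb Rv$. The functions $z=Gv$ and $w_1=\kappa Gz$ are positive in $\Omega$, and

$$\Theta_3(v)=6c_3\int_\Omega z^3\,dx+\int_\Sigma w_1^3\,d\mathfrak m .$$

For $c_3=c_4=0$, the functional $J$ is quadratic and satisfies the necessary conditions of first and second order. Yet $\Theta_3(v)>0$, so $\bar u$ is not a local solution, even in the sense of $L^\infty$.

Now choose $c_3<0$ such that $\Theta_3(v)=0$. Problem (5.1) does not involve $c_4$, so $\Theta_4(v)$ equals $24c_4\int_\Omega z^4\,dx$ plus a constant. For large $c_4$, Theorem 5.1 gives growth of order four in an $L^2$-neighborhood of $\bar u$, although $J''(\bar u)v^2=0$ and $J'''(\bar u)v^3<0$.
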